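# A sharp particle threshold for Monte Carlo guided diffusion with exact backward kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monte Carlo guided diffusion (MCGdiff) samples the posterior of a linear inverse problem with a particle filter. Its bias vanishes as the number $N$ of particles grows, with constants that depend on the prior. We determine how large $N$ must be in the worst case, for noiseless inpainting with exact backward kernels and observations drawn from the model. Suppose that $d$ coordinates are observed, that the information density between observed and hidden coordinates is at most $J$, and that the number of steps is subexponential in $d$. Then $\exp(d/4+J+o(d))$ particles suffice for every prior. For noise levels in a fixed compact range this exponent is sharp: below it, the total variation error tends to one for some priors, even when a single bit is hidden. Multiplying the variance of the guiding potentials by the real root of $\lambda^3=\lambda+1$ lowers $1/4$ to $0.2331\ldots$ When $J$ is proportional to $d$, no nondecreasing sequence of variances in a fixed compact range does better.

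## 1 Introduction

We consider the Bayesian recovery of a vector from some of its coordinates, when the prior is given by a denoising diffusion. Cardoso, Janati, Le Corff and Moulines [1] proposed MCGdiff for this task. It runs $N$ copies of the backward process, guides them with the forward density of the observation, and resamples at every step. They prove that the Kullback–Leibler (KL) divergence between the posterior and the law of the output is at most $\mathsf C/(N-1)+\mathsf D/N^2$.

The constants $\mathsf C$ and $\mathsf D$ depend on the prior and on the guiding potentials. The bound therefore leaves open how many particles are needed, and how much a better potential could save. We answer both questions at the exponential scale, for the sampler with exact backward kernels and Gaussian potentials.

### Contributions

- We prove an upper bound on the required $N$ that depends on the prior only through the information $J$ shared by the observed and hidden coordinates. It needs no smoothness, moment or mixing condition. If the variance of the potentials of [1] is multiplied by $\lambda$, the exponent is $\kappa(\lambda)d+J$, where
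$$\kappa(\lambda)=\frac12\Big(\log\lambda+\frac1\lambda+\frac1{1+\lambda}-1\Big),\qquad \kappa(1)=\frac14 .$$
- We prove a matching lower bound on the error of the output law. It holds for noise levels in a fixed compact range and any subexponential number of steps. For $\lambda\ne1$ it requires $J$ to be of order at least $d$.
- Under the same restrictions, the best choice of nondecreasing variances gives the exponent $\kappa_*d+J$, where $\kappa_*=\min\kappa=0.2331\ldots$ For arbitrary bounded potentials of the observed coordinates, chosen without knowledge of the prior, the constant $\mathsf C$ can still be as large as $e^{\kappa_*d-o(d)}$.

**Background and notations.** Let $X_0=(\overline X_0,\underline X_0)\sim p_0$ on $\mathbb R^d\times\mathbb R^m$, with $m$ arbitrary. We observe $Y=\overline X_0$, whose law is $\mu$. The target $\phi_0^y$ is the law of $\underline X_0$ given $Y=y$.

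After division by $\bar\alpha_t^{1/2}$, the forward chain of [1] is $X_t=X_0+B_{s_t}$. Here $B$ is a Brownian motion and $s_t=(1-\bar\alpha_t)/\bar\alpha_t$, so $0<s_1<\dots<s_n$. We write $\gamma_s$ for the density of $\mathcal N(0,s\mathrm I)$ and set $\mu_s=\mu*\gamma_s$. The density of $X_t$ is $p_t$. The densities of $\underline X_t$, and of $\underline X_t$ given $Y=y$, are $\underline p_t$ and $\underline p_t(\cdot|y)$. When $p_0\ll\mu\otimes\underline p_0$, the *information density* is
$$\iota=\log\frac{\mathrm dp_0}{\mathrm d(\mu\otimes\underline p_0)}(X_0).$$
Its mean is the mutual information between the two blocks.

Throughout the paper we make the following assumption.

**(A1)** The sampler uses the true marginal $p_n$ and the true backward kernels $P_t(\mathrm dx_t|x_{t+1})$ of the forward chain.

This is the time-reversal assumption that [1] uses for noisy observations, except that we do not require the kernels to be Gaussian. It removes score and discretization errors, so only the Monte Carlo error remains.

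We use the potentials $g_t(x)=\gamma_{r_t}(\overline x-y)$. The choice of [1] is $r_t=s_t$. The intermediate targets are $\phi_t^y\propto g_tp_t$. For $t\in[1:n-1]$, the weights and proposals are
$$\omega_t(x)=\frac{\int g_t(x')P_t(\mathrm dx'|x)}{g_{t+1}(x)},\qquad P_t^y(\mathrm dx'|x)\propto g_t(x')P_t(\mathrm dx'|x).$$
At the last step, $P_0^y(\cdot|x)$ is the law of $\underline X_0$ given $X_1=x$ and $Y=y$. The last weight is the likelihood of $y$, relative to $\mu$, divided by $g_1$:
$$\omega_0(x)=\frac{\gamma_{s_1}(\overline x-y)\,\underline p_1(\underline x|y)}{p_1(x)\,g_1(x)} .$$
The algorithm draws $\xi_n^1,\dots,\xi_n^N$ independently from $\phi_n^y$. For $t=n-1,\dots,0$, each $\xi_t^i$ independently chooses a parent with probability proportional to $\omega_t$ and moves by $P_t^y$. Let $\Phi_0^N$ be the law of the output $\xi_0^1$ given $y$. We study
$$\mathrm{Err}(p_0,N)=\mathbb E\,\|\Phi_0^N-\phi_0^Y\|_{\mathrm{TV}}\in[0,1],\qquad Y\sim\mu .$$
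Finally, let $\phi_t^\star$ be the law of $X_t$ given $Y=y$, and let $W_t=\mathrm d\phi_t^\star/\mathrm d\phi_t^y$. The leading constant of [1] is $\mathsf C=\sum_{t=1}^n\int W_t\,\mathrm d\phi_t^\star$.

**Related works.** Particle methods for diffusion posteriors include [1, 2, 3]. Strasman et al. [4] give non-asymptotic bounds that also cover score and discretization errors, under dissipativity and growth conditions on the score.

Golowich et al. [5] bound the bias of a general particle filter by the tails of the ratios $W_t$, in the spirit of Chatterjee and Diaconis [6]. Our Lemma 2 is a variant of their bound. What is new in our upper bound is the sharp control of these tails for all priors.

Among negative results, Bickel, Li and Bengtsson [7] prove that the weights of one bootstrap step collapse in high dimension. Zhu et al. [8] give an example with bias of order $n/N$. The closest lower bound is that of Gupta et al. [9]. If exponentially hard one-way functions exist, they show that posterior sampling from $d$ noisy measurements takes time $2^{\Omega(d)}$. Their result covers every algorithm, but it is conditional and does not identify the exponent. Ours concerns one family of samplers, and is unconditional and sharp.

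We borrow from [9] the idea of hiding a label in the fine digits of the observation. We also use a principle known for branching Brownian motion [10]: a path contributes only if its expected population is large at all earlier times.

## 2 The particle threshold

**Upper bound.** The first result holds for every schedule.

**Theorem 1.** *Assume (A1) and let $r_t=\lambda s_t$ with $\lambda>0$. There is a constant $C_\lambda$, depending only on $\lambda$, with the following property. Let $\varepsilon\in(0,1/2]$ and $\ell=\log(n/\varepsilon)$. If $\mathbb P(\iota>J)\le\varepsilon$ and*
$$\log N\ \ge\ \kappa(\lambda)\,d+J+C_\lambda\big(\sqrt{d\ell}+\ell\big),$$
*then $\mathrm{Err}(p_0,N)\le9\varepsilon$.*

The proof is in Appendix B.1. Since
$$\kappa'(\lambda)=\frac{\lambda^3-\lambda-1}{2\lambda^2(1+\lambda)^2},$$
the function $\kappa$ is minimal at the real root $\lambda_*=1.3247\ldots$ of $\lambda^3=\lambda+1$. We set $\kappa_*=\kappa(\lambda_*)=0.2331\ldots$

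**Lower bound.** We now let $d\to\infty$. The schedule, the variances and $N$ may depend on $d$, subject to the following assumption.

**(A2)** $\log n=o(d)$. For a constant $T$, all $s_t$ and $r_t$ lie in $[1/T,T]$. The sequence $(r_t)$ is nondecreasing, and $s_k=1$ for some $k$.

The last condition only fixes the unit of length.

**Theorem 2.** *Assume (A1) and (A2). Fix $\delta>0$, let $M=M_d\ge1$ be integers, and consider one of three cases:*

1. *$r_t=s_t$ and $\kappa=1/4$;*
2. *$r_t=\lambda s_t$ for a fixed $\lambda>0$, $M\ge e^{\delta d}$ and $\kappa=\kappa(\lambda)$;*
3. *$(r_t)$ is any sequence allowed by (A2), $M\ge e^{\delta d}$ and $\kappa=\kappa_*$.*

*If $N\le Me^{(\kappa-\delta)d}$, there are priors $p_0$, depending on $d$ and on the parameters of the sampler, such that $\underline X_0$ takes $M+1$ values, $\iota\le\log\max(d,4M)$ almost surely, and $\mathrm{Err}(p_0,N)\to1$.*

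The proof is in Appendix B.2. With $M=1$, case 1 gives a hidden bit that has the same value with prior probability $1-1/d$. With $N\le e^{(1/4-\delta)d}$, MCGdiff returns the other value with probability tending to one.

Taking $\varepsilon=1/d$ in Theorem 1 and $M=\lfloor e^{jd}/4\rfloor$ in Theorem 2 gives the threshold.

**Corollary 3.** *Assume (A1) and (A2). Fix $j>0$ and $\varrho\ge0$, and let $N=\lceil e^{\varrho d}\rceil$. If $r_t=\lambda s_t$, then*
$$\lim_{d\to\infty}\ \sup_{p_0:\ \iota\le jd}\mathrm{Err}(p_0,N)=\begin{cases}0&\text{if }\varrho>\kappa(\lambda)+j,\\ 1&\text{if }\varrho<\kappa(\lambda)+j.\end{cases}$$
*For every sequence $(r_t)$ allowed by (A2), the limit is $1$ when $\varrho<\kappa_*+j$.*

The hard priors are simple. Set $v=1$, $\lambda$ or $\lambda_*$ in cases 1, 2 and 3 respectively, so that $\kappa=\kappa(v)$. Let $h>0$ be small.

- With probability $1-1/d$, draw $\overline X_0\sim\mathcal N(0,v\mathrm I)$ and set $H=1+(\lfloor\overline X_0[1]/h\rfloor\bmod M)$.
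- With probability $1/d$, draw $v'$ uniformly in $(0,v)$, draw $\overline X_0\sim\mathcal N(0,v'\mathrm I)$ and set $H=0$.

The hidden block is $\underline X_0=b_H/h$. Here $b_0=0$, and $b_1,\dots,b_M$ are unit vectors at mutual distances greater than $1$.

The rare component plays two roles. Its part with $v'$ near $0$ absorbs the particles at noise level $1$, so that none remains on a typical posterior trajectory. The surviving trajectories are then atypical, and label $0$ can follow them at a lower cost than the correct label. It therefore wins the final selection.

**General potentials.** The bound of [1] allows any positive potentials. The next result shows that no prior-independent potential of the observed block gives a better exponent than $\kappa_*$ for the ratios $W_t$.

**Proposition 4.** *Assume (A1), fix $t$, and let $g_t(\overline x;y)$ be any bounded positive measurable function. For large $d$, there is a prior with $\iota=0$ such that, with probability at least $1/4$ over $Y$,*
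$$\phi_t^\star\big(W_t\ge e^{\kappa_*d-o(d)}\big)\ge1/4,\qquad\text{and hence}\qquad\mathsf C\ge e^{\kappa_*d-o(d)} .$$
*The term $o(d)$ does not depend on $g_t$.*

The proof is in Appendix B.3. Unlike Theorem 2, this statement limits the bounds based on $W_t$ and says nothing about the output law.

### 2.1 Extension to other linear inverse problems

Let $Y=\mathrm AX_0$, with $\mathrm A$ of rank $d$. The orthogonal change of basis used in [1] turns this problem into inpainting. All the results above then hold, with $\iota$ the information density between $\mathrm AX_0$ and the projection of $X_0$ on $\ker\mathrm A$.

For inpainting with Gaussian noise of variance $s_{t_0}$, the observation can be identified with $\overline X_{t_0}$. As noted in [1], one can solve the noiseless problem for the prior $p_{t_0}$, with levels $s_t-s_{t_0}$, and then apply the backward kernels. The second step cannot increase total variation. Theorem 1 therefore applies to this sampler, with $\iota$ computed for $p_{t_0}$.

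## 3 Conclusion

Under (A1) and (A2), the worst-case cost of MCGdiff is $\exp(d/4+J+o(d))$ particles when $J\ge\log d$. For $J$ proportional to $d$, tuning the Gaussian potentials lowers $1/4$ to $0.2331\ldots$ and no further. Appendix A shows that the term in $d$ disappears if one conditions on a random forward path of the observation instead. We have not treated learned Gaussian kernels, other resampling schemes, or lower bounds for unbounded ranges of noise levels.

## References

[1] G. Cardoso, Y. Janati El Idrissi, S. Le Corff, E. Moulines. Monte Carlo guided diffusion for Bayesian linear inverse problems. arXiv:2308.07983, 2023.

[2] B. Trippe, J. Yim, D. Tischer, D. Baker, T. Broderick, R. Barzilay, T. Jaakkola. Diffusion probabilistic modeling of protein backbones in 3D for the motif-scaffolding problem. ICLR, 2023.

[3] L. Wu, B. Trippe, C. Naesseth, D. Blei, J. Cunningham. Practical and asymptotically exact conditional sampling in diffusion models. arXiv:2306.17775, 2023.

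[4] S. Strasman, G. Victorino Cardoso, S. Le Corff, V. Lemaire, A. Ocello. Theoretical guarantees for SMC-guided diffusion sampling. arXiv:2607.04780, 2026.

[5] N. Golowich, F. Chen, D. Rohatgi, R. Singhal, C. Domingo-Enrich, D. Foster, A. Krishnamurthy. Reject, resample, repeat: understanding parallel reasoning in language model inference. arXiv:2603.07887, 2026.

[6] S. Chatterjee, P. Diaconis. The sample size required in importance sampling. Ann. Appl. Probab. 28, 2018.

[7] P. Bickel, B. Li, T. Bengtsson. Sharp failure rates for the bootstrap particle filter in high dimensions. arXiv:0805.3287, 2008.

[8] Y. Zhu, C. Wang, M. Chen, Y. Lu. Stein guidance without gradients: discretization uniform diffusion inference time scaling beyond particle SMC. arXiv:2611.28654, 2026.

[9] S. Gupta, A. Jalal, A. Parulekar, E. Price, Z. Xun. Diffusion posterior sampling is computationally intractable. arXiv:2402.12727, 2024.

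[10] J. Berestycki, É. Brunet, J. Harris, S. Harris, M. Roberts. Growth rates of the population in a branching Brownian motion with an inhomogeneous breeding potential. Stochastic Process. Appl. 125, 2015.

## A Comparison with SMCdiff

SMCdiff [2] first draws $\overline X_{1:n}$ from the forward chain started at $Y$, and then filters the hidden block. With exact kernels, its weight $\omega_t$ is proportional to the likelihood of $\overline X_t$ given $X_{t+1}$. Its proposal is the law of $\underline X_t$ given $(X_{t+1},\overline X_t)$.

Lemma 2 below applies conditionally on $\overline X_{0:n}$, with $\Gamma_t$ the law of $\underline X_{t:n}$ given $\overline X_{t:n}$. In this case
$$W_t=\frac{\underline p_t(\underline X_t|Y)}{\underline p_t(\underline X_t)}\cdot\frac{\mu_{s_t}(\overline X_t)\,\underline p_t(\underline X_t)}{p_t(X_t)} .$$
As in the proof of Theorem 1, this is $e^\iota$ times two variables of mean at most one. Hence, if $\mathbb P(\iota>J)\le\varepsilon$, then $N\ge e^J(n/\varepsilon)^5$ particles give error at most $5\varepsilon$, for every $d$.

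## B Proofs

### Preliminary definitions

Define measures on paths by $\Gamma_n=g_np_n$ and
$$\Gamma_t(\mathrm dx_{t:n})=\Gamma_{t+1}(\mathrm dx_{t+1:n})\,\omega_t(x_{t+1})\,P_t^y(\mathrm dx_t|x_{t+1}).\tag{1}$$
Let $Z_t$ be the mass of $\Gamma_t$. For $t\ge1$, $\Gamma_t$ is the law of $X_{t:n}$ multiplied by $g_t(x_t)$. The measure $\Gamma_0$ is the law of $(\underline X_0,X_{1:n})$ given $Y=y$, so $Z_0=1$. The marginal of $\Gamma_0$ on $x_{t:n}$ has density $W_t/Z_t$ with respect to $\Gamma_t$.

Let $\xi^i_{t:n}$ be the ancestral line of $\xi_t^i$. Set $Z_n^N=Z_n$ and
$$Z_t^N=Z_{t+1}^N\,\frac1N\sum_i\omega_t(\xi_{t+1}^i),\qquad\Gamma_t^N=\frac{Z_t^N}N\sum_i\delta_{\xi_{t:n}^i}.$$
Let $\mathcal F_t$ be generated by generations $n,\dots,t$, with $\mathcal F_{n+1}$ trivial. Then $Z_t^N$ is $\mathcal F_{t+1}$-measurable, and the lines $\xi^i_{t:n}$ are i.i.d. given $\mathcal F_{t+1}$. Moreover,
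$$\mathbb E[\Gamma_t^N(f)|\mathcal F_{t+1}]=\Gamma_{t+1}^N(\omega_tP_t^yf),\qquad\text{so that}\qquad\mathbb E\,\Gamma_t^N=\Gamma_t.\tag{2}$$
The next two lemmas use only this structure. For a path law $\rho$, we write $\rho_{t:n}$ for its marginal on $x_{t:n}$.

**Lemma 1.** *Let $k\in[1:n]$, let $\rho\ll\Gamma_k$ be a probability measure, and set $f_t=\mathrm d\rho_{t:n}/\mathrm d\Gamma_t$. Let $\zeta_t$ and $\eta$ be positive constants. Let $A$ be a set of paths on which $\zeta_tf_t\le\eta N$ for all $t\in[k:n]$. Then*
$$\mathbb E\Big[\big(\Gamma_k^N(f_k1_A)-\rho(A)\big)^2;\ Z_t^N\le\zeta_t\text{ for all }t\in[k:n]\Big]\le n\eta .$$

*Proof.* Let $\tilde f_t$ be the density, with respect to $\Gamma_t$, of the marginal of $1_A\rho$. It is at most $f_t$ and vanishes where $\zeta_tf_t>\eta N$. So $\zeta_t\tilde f_t\le\eta N$.

By (1) and (2), $L_t=\Gamma_t^N(\tilde f_t)$ is a martingale in decreasing time, started at $L_{n+1}=\rho(A)$. Given $\mathcal F_{t+1}$, and on $\{Z_t^N\le\zeta_t\}$, it is an average of $N$ i.i.d. variables in $[0,\eta N]$ with mean $L_{t+1}$. Its conditional variance is then at most $\eta L_{t+1}$.

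It follows that $\sum_{t=k}^n(L_t-L_{t+1})1\{Z_t^N\le\zeta_t\}$ has second moment at most $n\eta$. On the event in the statement, this sum equals $L_k-\rho(A)$. ∎

**Lemma 2.** *For $\varepsilon\in(0,1)$,*
$$\|\Phi_0^N-\phi_0^y\|_{\mathrm{TV}}\le2\varepsilon+\Gamma_0\Big(\max_{t\ge1}W_t>N(\varepsilon/n)^3\Big).$$

*Proof.* By (2), for any set $D$,
$$\Phi_0^N(D)-\phi_0^y(D)=\mathbb E[(1-Z_0^N)1_D(\xi_0^1)]\le\mathbb E(1-Z_0^N)_+ .$$
Apply Lemma 1 with $k=1$, with $\rho$ the marginal of $\Gamma_0$ on $x_{1:n}$, and with
$$\zeta_t=nZ_t/\varepsilon,\qquad\eta=\varepsilon^2/n,\qquad A=\{\max_tW_t\le N(\varepsilon/n)^3\}.$$
Here $f_1=\omega_0$, so $Z_0^N\ge\Gamma_1^N(f_11_A)$. By Markov's inequality, some $Z_t^N$ exceeds $\zeta_t$ with probability at most $\varepsilon$. Thus $\mathbb E(1-Z_0^N)_+\le\varepsilon+\rho(A^c)+\sqrt{n\eta}$. ∎

### B.1 Proof of Theorem 1

We need a bound on the score of the smoothed law at a point drawn from the unsmoothed law.

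**Lemma 3.** *Let $\mu$ be any probability measure on $\mathbb R^d$, let $Y\sim\mu$ and let $\sigma>0$. Then $V=\sigma\nabla\log\mu_{\sigma^2}(Y)$ satisfies $\mathbb E\,e^{|V|^2/4}\le e^{3d}$.*

*Proof.* By scaling, take $\sigma=1$. The vector $\nabla\log\mu_1(y)$ is the mean of $z-y$ under the law proportional to $e^{-|y-z|^2/2}\mu(\mathrm dz)$. Jensen's inequality gives
$$\mathbb E\,e^{|V|^2/4}\le\iint\frac{e^{-|y-z|^2/4}}{\int e^{-|y-z'|^2/2}\mu(\mathrm dz')}\,\mu(\mathrm dy)\,\mu(\mathrm dz).$$
Partition $\mathbb R^d$ into unit cubes $Q$. For $y\in Q$, the denominator is at least $e^{-d/2}\mu(Q)$. For each $z$, the integral in $y$ is therefore at most
$$e^{d/2}\sum_Q\sup_{y\in Q}e^{-|y-z|^2/4}\le e^{d/2}(2+2\sqrt\pi)^d\le e^{3d}.\qquad∎$$

*Proof of Theorem 1.* After averaging over $Y\sim\mu$, a path drawn from $\Gamma_0$ is the forward chain. Fix $t$, and write $s=s_t$ and $\sigma^2=(1+\lambda)s$. We have $\overline X_t=Y+\sqrt s\,G$, with $G$ standard Gaussian and independent of $Y$. Since $Z_t=\mu_{\sigma^2}(Y)$,
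$$W_t(X_t)=\frac{\gamma_s(\sqrt sG)}{\gamma_{\lambda s}(\sqrt sG)}\cdot\frac{\mu_{\sigma^2}(Y)}{\mu_{\sigma^2}(\overline X_t)}\cdot e^{\iota}\,Q_1Q_2,$$
where
$$Q_1=\frac{\mu_{\sigma^2}(\overline X_t)\,\underline p_t(\underline X_t)}{p_t(X_t)},\qquad Q_2=e^{-\iota}\,\frac{\underline p_t(\underline X_t|Y)}{\underline p_t(\underline X_t)} .$$
The numerator of $Q_1$ is a probability density, so $\mathbb EQ_1=1$. The factor $e^{-\iota}$ changes $p_0$ into a measure bounded by $\mu\otimes\underline p_0$, so $\mathbb EQ_2\le1$.

The function $x\mapsto\log\mu_{\sigma^2}(x)+|x|^2/(2\sigma^2)$ is convex. With $V$ as in Lemma 3, this gives
$$\log\frac{\mu_{\sigma^2}(Y)}{\mu_{\sigma^2}(\overline X_t)}\le\frac{|G|^2}{2(1+\lambda)}-\frac{\langle V,G\rangle}{\sqrt{1+\lambda}} .$$
Therefore
$$\log W_t\le\frac d2\log\lambda+\Big(\frac1\lambda-1+\frac1{1+\lambda}\Big)\frac{|G|^2}2-\frac{\langle V,G\rangle}{\sqrt{1+\lambda}}+\iota+\log(Q_1Q_2).$$
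Outside an event of probability $6e^{-\ell}=6\varepsilon/n$, we have
$$\big||G|^2-d\big|\le2\sqrt{d\ell}+2\ell,\quad|V|^2\le4(3d+\ell),\quad-\langle V,G\rangle\le|V|\sqrt{2\ell},\quad Q_1,Q_2\le e^\ell .$$
By a union bound over $t$, with probability at least $1-7\varepsilon$,
$$\max_t\log W_t\le\kappa(\lambda)d+J+C'_\lambda(\sqrt{d\ell}+\ell).$$
Lemma 2 concludes the proof, with $C_\lambda=C'_\lambda+3$. ∎

### B.2 Proof of Theorem 2

We use the priors described after Corollary 3. Set $\pi_0=1/d$ and $\pi_j=(1-1/d)/M$ for $j\ge1$. As $h\to0$, $\mathbb P(H=j)\to\pi_j$. On $\{H=j\}$ we have $\iota\le-\log\mathbb P(H=j)$, so the stated bound on $\iota$ holds for small $h$.

Given $Y=y$, the label $H$ is either $0$ or one value determined by $y$. We relabel so that this value is $1$. The posterior probabilities $w_j(y)$ then vanish for $j\ge2$ and do not depend on $h$.

**The labelled system.** From now on $x$ denotes the observed block only. Let
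$$p_t^0=\frac1v\int_0^v\gamma_{v'+s_t}\,\mathrm dv',\qquad p_t^j=\gamma_{v+s_t}\ \ (j\ge1),\qquad\Lambda_t^j(x)=\frac{p_t^j(x)\,g_t(x)}{\gamma_{s_t}(x-y)} .$$
In the *labelled system*, a particle is a pair $(j,x)$ and inherits its label. The initial law is proportional to $\pi_jp_n^jg_n$. For $t\ge1$, the weights and moves of label $j$ are those of the diffusion with marginals $p_t^j$. The last weight is
$$\omega_0(j,x)=\frac{w_j(y)}{\pi_j\Lambda_1^j(x)}.$$
Let $R$ be the law of $(y+B_{s_t})_{t\in[1:n]}$. The path measures of this system are
$$\Gamma_t(j,\mathrm dx_{t:n})=\pi_j\,\Lambda_t^j(x_t)\,R_{t:n}(\mathrm dx_{t:n}),\qquad t\ge1.\tag{3}$$
Let $S$ be the event that $Z_0^N>0$ and the output has label $1$.

**Lemma 4.** *For fixed $d$, $M$, $N$, $(s_t)$ and $(r_t)$,*
$$\liminf_{h\to0}\mathrm{Err}(p_0,N)\ge1-1/d-\mathbb E\,\mathbb P(S|Y).$$

Since $|Y|^2/d\to v$ in probability, it suffices to show that $\mathbb P(S)\to0$ along every deterministic sequence $y$ with $|y|^2/d\to v$. **We suppose instead that $\mathbb P(S)$ is bounded away from zero along a subsequence, and derive a contradiction.** All terms $O(\cdot)$ and $o(\cdot)$ below are uniform in $t$.

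**Lemma 5.** *There are constants $\zeta_0,\dots,\zeta_n$ with $|\log\zeta_t|=O(d)$, and an event $E\subset S$ with $\mathbb P(E)\ge e^{-o(d)}$, on which*
$$e^{-o(d)}\zeta_t\le Z_t^N\le\zeta_t\qquad\text{for all }t\in[0:n].$$

Define
$$u_t(x)=\frac{|x|^2}{d(v+s_t)},\qquad e_t(x)=\frac{|x-y|^2}{ds_t},\qquad\alpha_t=1-\frac{s_t}{r_t}.$$
For constants $\bar\Lambda_t$, we have
$$\Lambda_t^1(x)=\bar\Lambda_t\exp\Big(\frac d2\big[1-u_t(x)+\alpha_t(e_t(x)-1)\big]\Big).\tag{4}$$
Also set
$$\Psi_t(u)=\max_{s_t/(v+s_t)\le w\le1}\ \tfrac12\big(u-u/w-\log w\big).$$
This function is nonnegative and uniformly Lipschitz.

When $|x|^2=O(d)$, the function $v'\mapsto\log\gamma_{v'+s_t}(x)$ is $O(d)$-Lipschitz. Integrating over an interval of length $1/d$ next to its maximizer gives
$$\Lambda_t^0(x)\ge\Lambda_t^1(x)\exp\big(d\,\Psi_t(u_t(x))-o(d)\big).\tag{5}$$
The same argument near $v'=v$ gives $w_0(y)\ge e^{-o(d)}$. Since $\sup_{v'}\gamma_{v'}(y)\le e^{o(d)}\gamma_v(y)$, we also have $w_1(y)\ge e^{-o(d)}$.

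For a path law $\rho$, let $u_t(\rho)$ and $e_t(\rho)$ be the means of $u_t(x_t)$ and $e_t(x_t)$. Define
$$c_t(\rho)=\tfrac1d\,\mathsf{KL}(\rho_{t:n}\|R_{t:n}),$$
$$F_t(\rho)=\tfrac12\big[1-u_t(\rho)+\alpha_t(e_t(\rho)-1)\big]-c_t(\rho),\qquad F_t^0(\rho)=F_t(\rho)+\Psi_t(u_t(\rho)).$$
The functional $F_t$ is concave, and $F_t(R)=o(1)$. Finally, set
$$z_0=\tfrac1d\log\zeta_0,\qquad z_t=\tfrac1d\log(\zeta_t/\bar\Lambda_t)\ \ (t\ge1),\qquad a_j=\tfrac1d\log(N\pi_j).$$
By assumption,
$$a_1\le\kappa-\delta,\qquad a_0\ge a_1+\tfrac1d\log M-o(1).\tag{6}$$

**Lemma 6.** *Let $k\in[1:n]$, and let $\rho$ be a sequence of laws of $x_{k:n}$ with $c_k(\rho)=O(1)$.*

*(a) For $t\ge k$, $u_t(\rho)$ and $e_t(\rho)$ are $O(1)$. They are $1+o(1)$ if $c_k(\rho)=o(1)$.*

*(b) Suppose that $a_0+F_t^0(\rho)-z_t\ge c$ for a constant $c>0$ and all $t\in[k:n]$. Then $z_k\ge F_k^0(\rho)-o(1)$. If $k=1$, then also $z_0\ge-c_1(\rho)-o(1)$.*

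We prove Lemmas 4–6 after the theorem.

*Proof of Theorem 2.*

**Step 1: constraints on the winning line.** Let $\nu$ be the law, given $E$, of the ancestral line $x_{1:n}$ of the output. On $E$, its ancestor at time $t\ge1$ is a particle with label $1$. The number of particles with line in $\{1\}\times D$ is $N\Gamma_t^N(\{1\}\times D)/Z_t^N$. By Lemma 5, (2) and (3),
$$\mathbb P(E)\,\nu_{t:n}(D)\le e^{o(d)}\frac{N\pi_1}{\zeta_t}\int_D\Lambda_t^1(x_t)\,\mathrm dR_{t:n}.$$
For the last selection, we have
$$\mathbb E\big[Z_0^N;\text{ the output line is in }\{1\}\times D\big]=\Gamma_1(\omega_01_{\{1\}\times D})\le R(D).$$
Hence $\mathbb P(E)\,\nu(D)\le e^{o(d)}R(D)/\zeta_0$.

These two inequalities bound the densities of $\nu$. Integrate their logarithms under $\nu$ and use (4). This gives
$$z_0\le-c_1(\nu)+o(1),\qquad z_t\le a_1+F_t(\nu)+o(1)\quad(t\ge1).\tag{7}$$
In particular $c_1(\nu)=O(1)$, and $F_t(\nu)=O(1)$ by Lemma 6(a).

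**Step 2: $c_1(\nu)\to0$.** We show that label $0$ would otherwise follow a cheaper path.

In cases 2 and 3, take $\rho=(1-\epsilon)\nu+\epsilon R$. By concavity, $F_t^0(\rho)\ge F_t(\nu)-O(\epsilon)-o(1)$. By (6), $a_0\ge a_1+\delta-o(1)$. For a small fixed $\epsilon$, (7) then shows that the hypothesis of Lemma 6(b) holds with $k=1$. Thus
$$-(1-\epsilon)c_1(\nu)-o(1)\le z_0\le-c_1(\nu)+o(1),$$
which gives $c_1(\nu)\to0$.

In case 1, we have $v=1$ and $\alpha_t=0$. Fix $0<\theta<1/(4T(1+T))$, and set $\beta=\theta/(1+T)$ and $\epsilon=\beta^2/32$. Let $R^\theta$ be the law of $((1-\theta)y+B_{s_t})_t$. For large $d$,
$$u_t(R^\theta)\le1-\beta,\qquad c_t(R^\theta)=\frac{\theta^2|y|^2}{2ds_t}\le\frac\beta8 .$$
For $\rho=(1-\epsilon)\nu+\epsilon R^\theta$, convexity of $c_t$ gives
$$F_t(\rho)-F_t(\nu)\ge\tfrac\epsilon2\big(u_t(\nu)-1+\beta\big)-\tfrac{\epsilon\beta}8 .$$
Put $w=1-\beta/2$. If $u_t(\nu)\ge w$, the right side is at least $\epsilon\beta/8$. Otherwise it is at least $-\epsilon$, and $u_t(\rho)\le w$. Since $w$ is admissible in the definition of $\Psi_t$, we then have
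$$\Psi_t(u_t(\rho))\ge\tfrac12(w-1-\log w)\ge\beta^2/16=2\epsilon .$$
In both situations, $F_t^0(\rho)\ge F_t(\nu)+\epsilon\beta/8$. By (6) and (7), Lemma 6(b) applies and gives
$$z_0\ge-(1-\epsilon)c_1(\nu)-\epsilon\beta/8-o(1).$$
With (7), this yields $c_1(\nu)\le\beta/8+o(1)$. As $\theta$ is arbitrarily small, $c_1(\nu)\to0$.

In all three cases, Lemma 6(a) now gives $F_t(\nu)=o(1)$. By (7),
$$z_t\le a_1+o(1)\qquad\text{for all }t\ge1.\tag{8}$$

**Step 3: the low-variance component violates (8).** Let $k$ be the index with $s_k=1$. Set $\tau=1/(1+v)$ and $\Delta=(v^3-v-1)\tau^2$.

Let $\rho$ be the law under which $x_k\sim\mathcal N(\tau y,(1-\tau)\mathrm I)$ and the later increments are Brownian. Then $x_t\sim\mathcal N(\tau y,(s_t-\tau)\mathrm I)$ for $t\ge k$. Up to $o(1)$,
$$u_t(\rho)=\frac{s_t-\tau^2}{v+s_t},\qquad e_t(\rho)=1+\frac\Delta{s_t},\qquad c_t(\rho)=\frac12\Big[\frac\Delta{s_t}-\log\Big(1-\frac\tau{s_t}\Big)\Big].$$
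We have $(\alpha_t-1)\Delta=-\Delta/v$. Indeed, $\alpha_t=1-1/v$ in cases 1 and 2, and $\Delta=0$ in case 3. Choosing $w=s_t/(v+s_t)$ in $\Psi_t$ gives $F_t^0(\rho)\ge f(1/s_t)-o(1)$, where
$$f(q)=\tfrac12\big[(\tau^2-\Delta/v)\,q+\log(1+vq)+\log(1-\tau q)\big].$$
The function $f$ is concave on $[0,1]$, and $f(0)=0$. The identities
$$\tau^2-\Delta/v=1/v+\tau-1,\qquad(1+v)(1-\tau)=v\tag{9}$$
give $f(1)=\kappa$. Hence $f(1/s_t)\ge\kappa/T>0$ for all $t\ge k$.

By (6) and (8), Lemma 6(b) applies and gives $z_k\ge\kappa-o(1)$. But (6) and (8) also give $z_k\le\kappa-\delta+o(1)$. This is the required contradiction. ∎

#### Proofs of Lemmas 4, 5 and 6

*Proof of Lemma 4.* Fix $y\ne0$. As $h\to0$, the law of $\overline X_0$ restricted to $\{H=j\}$ converges weakly to $\pi_j\mathcal N(0,v\mathrm I)$ for each $j\ge1$. The points $b_j/h$ move infinitely far apart. So, for all $j\ge0$ and $t\ge1$,
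$$p_t(x,\,b_j/h+o)\longrightarrow\pi_j\,p_t^j(x)\,\gamma_{s_t}(o)\qquad\text{for every }(x,o).$$
Describe the hidden block of each particle by the index $j$ of the nearest point $b_j/h$ and by the offset $o$. The density of $P_t^y$ is proportional to $g_t\,p_t$ times a forward Gaussian kernel. Both $g_t$ and $p_t$ are bounded uniformly in $h$, so dominated convergence applies to its normalizing constant.

Consequently, the joint density of generations $n,\dots,1$ and of their parent indices converges at every configuration in which labels are inherited. The limit is the labelled system, with Gaussian offsets that do not affect the weights. It has total mass one, so Scheffé's lemma gives convergence in total variation.

The last weights converge to $\omega_0(j,x)$. If some particle has label $0$ or $1$, the selection probabilities therefore converge. A selected particle with label $j\in\{0,1\}$ outputs $b_j/h$ with probability tending to one.

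If no particle has label $0$ or $1$, the selected label is some $j\ge2$. The output is then $b_0$ with probability tending to one, because $|b_j-b_0|<|b_j-b_1|$ and $w_0(y)>0$.

Thus $\limsup_h\Phi_0^N(\{b_1/h\})\le\mathbb P(S|Y=y)$, whereas $\phi_0^y(\{b_1/h\})=w_1(y)$. Since $\mathbb Ew_1(Y)=1-1/d$, Fatou's lemma concludes. ∎

*Proof of Lemma 5.* Let $c_0=1/(4T)$. Since $r_t\le T$ and $|y|^2=O(d)$, we have $g_t(x)e^{c_0|x|^2}\le e^{O(d)}$. By (2) and Markov's inequality, there is a constant $C_1$ such that, outside an event of probability $(n+2)e^{-d}$,
$$\Gamma_t^N(e^{c_0|x_t|^2})\le e^{C_1d}\ \ (t\ge1),\qquad\Gamma_1^N(1_{j=1}e^{c_0|x_1|^2})\le\pi_1e^{C_1d},\qquad Z_0^N\le e^d.\tag{10}$$
We work on the intersection of this good event with $S$. Its probability is bounded away from zero.

Set $D_t=(C_1+1)d-\log Z_t^N$. By (10) and Jensen's inequality,
$$D_t\ge d+\frac{c_0}N\sum_i|\xi_t^i|^2 .$$
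Let $\delta_t=(s_{t+1}-s_t)+(r_{t+1}-r_t)$, so that $\sum_t\delta_t\le2T$. For each label, the backward kernel from $x$ is a mixture over $v'$ of the laws
$$\mathcal N\big(lx,\ l(s_{t+1}-s_t)\mathrm I\big),\qquad l=\frac{v'+s_t}{v'+s_{t+1}}\ge1-T\delta_t .$$
Under this kernel, $\mathbb E|x_t-y|^2\le|x-y|^2+C\delta_t(d+|x|^2)$. Jensen's inequality then gives
$$\log\omega_t(j,x)\ge\mathbb E\log g_t(x_t)-\log g_{t+1}(x)\ge-C\delta_t(d+|x|^2).$$
Averaging over the particles, we get $D_t\le(1+C\delta_t)D_{t+1}$.

Also $D_n=O(d)$, because $\log Z_n\ge\mathbb E\log g_n(X_n)$. Hence $D_t=O(d)$ for all $t\ge1$, and $D_t\le D_{t+1}+C_2\delta_td$. The sequence $D_t/d+C_2(s_t+r_t)$ is therefore nondecreasing and bounded.

On $S$, some particle $\xi$ at time $1$ has label $1$. We know that $N\pi_1\le e^{\kappa d}$ and $Z_1^N\ge e^{-O(d)}$, so (10) gives $|\xi|^2=O(d)$. It follows that
$$Z_0^N\ge\frac{Z_1^N\,w_1(y)}{N\pi_1\Lambda_1^1(\xi)}\ge e^{-O(d)} .$$

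Round the nondecreasing sequence, and the number $d^{-1}\log Z_0^N$, to multiples of $\eta=\sqrt{\log(n+1)/d}=o(1)$. A nondecreasing sequence is determined by how often it takes each value. There are thus at most $(n+1)^{O(1/\eta)}=e^{o(d)}$ outcomes. Let $E$ be the event that the most likely outcome occurs, and let $\zeta_t$ be the corresponding upper bound on $Z_t^N$. ∎

*Proof of Lemma 6.* We first replace $\rho$ by a Gaussian law. View a path as $d$ scalar paths, and let $K$ be the average of their $d$ covariance matrices under $\rho$. Let $\rho'$ be the Gaussian law with the mean of $\rho$ and covariance $K\otimes\mathrm I_d$. It has the same $u_t$ and $e_t$ as $\rho$.

The quadratic function $\mathcal L_t=\log(\mathrm d\rho'_{t:n}/\mathrm dR_{t:n})$ has the same mean under $\rho$ and $\rho'$. Therefore
$$c_t(\rho)-c_t(\rho')=\tfrac1d\,\mathsf{KL}(\rho_{t:n}\|\rho'_{t:n})\ge0.$$
Under $\rho'$ we have $x_t\sim\mathcal N(m_t,K_{tt}\mathrm I)$ for some vector $m_t$. By data processing,
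$$\frac{|m_t-y|^2}{ds_t}+\frac{K_{tt}}{s_t}-1-\log\frac{K_{tt}}{s_t}\le2c_k(\rho).$$
This proves (a).

For (b), fix $t$. Choose coordinates in which $R_{t:n}$ is standard and $\rho'_{t:n}=\mathcal N(\mathsf m,\mathrm{diag}(\sigma_i)\otimes\mathrm I_d)$. The entropy bound reads
$$|\mathsf m|^2+d\sum_i(\sigma_i-1-\log\sigma_i)=O(d).$$
It implies $\max_i\sigma_i=O(1)$ and $\sum_i(\sigma_i-1)^2=O(1)$, whatever the value of $n$. With $G_i$ independent standard Gaussian vectors in $\mathbb R^d$,
$$\mathcal L_t-\mathbb E\mathcal L_t=\sum_i\sqrt{\sigma_i}\,\langle\mathsf m_i,G_i\rangle+\frac12\sum_i(\sigma_i-1)(|G_i|^2-d).$$
By Bernstein's inequality, this exceeds $\eta d$ with probability at most $Ce^{-\eta^2d/C}$ for $\eta\le1$. The same bound holds for deviations of $u_t(x_t)$ and $e_t(x_t)$ by more than $\eta$.

Since $\log n=o(d)$, a union bound gives a set $A$ with $\rho'(A)\to1$ on which, for all $t\in[k:n]$,
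$$\mathcal L_t\le d\,c_t(\rho)+o(d),\qquad u_t(x_t)=u_t(\rho)+o(1),\qquad e_t(x_t)=e_t(\rho)+o(1).$$

Now attach label $0$ to $\rho'$. By (3), its densities in Lemma 1 are $f_t=e^{\mathcal L_t}/(\pi_0\Lambda_t^0)$. By (4) and (5), on $A$,
$$f_t\le(\pi_0\bar\Lambda_t)^{-1}\exp\big(-dF_t^0(\rho)+o(d)\big).\tag{11}$$
The hypothesis of (b) then gives $\zeta_tf_t\le e^{-cd/2}N$ on $A$ for large $d$. By Lemma 1 and Chebyshev's inequality,
$$\mathbb P\big(E\cap\{\Gamma_k^N(f_k1_A)<1/2\}\big)\le16\,ne^{-cd/2}<\mathbb P(E).$$
So some outcome in $E$ has $\Gamma_k^N(f_k1_A)\ge1/2$. For this outcome,
$$\zeta_k\ge Z_k^N\ge\frac1{2\sup_Af_k}.$$
Since $\pi_0=e^{-o(d)}$, (11) yields $z_k\ge F_k^0(\rho)-o(1)$.

If $k=1$, then $\omega_0=w_0(y)\,e^{-\mathcal L_1}f_1$ on label $0$. For the same outcome,
$$\zeta_0\ge Z_0^N=\Gamma_1^N(\omega_0)\ge\tfrac12\,w_0(y)\,e^{-dc_1(\rho)-o(d)} .$$
Hence $z_0\ge-c_1(\rho)-o(1)$. ∎

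### B.3 Proof of Proposition 4

By scaling, take $s_t=1$. Write $g=g_t$, $\lambda=\lambda_*$ and $\tau=1/(1+\lambda)$. The equation $\lambda^3=\lambda+1$ is equivalent to $\lambda^3\tau^2+\lambda\tau=1$.

We use priors with an independent hidden block and with observed law
$$\mu^z=(1-1/d)\,\mathcal N(z,\lambda\mathrm I)+\delta_z/d .$$
We choose the centre $z$ at random. Let $z\sim\mathcal N(0,d\,\mathrm I)$, $U\sim\mathcal N(0,\lambda\mathrm I)$ and standard Gaussian vectors $G,G'$ be independent. Set
$$Y=z+U,\qquad X=Y+G,\qquad X'=Y-\lambda\tau\Big(U-\frac{\lambda Y}{d+\lambda}\Big)+\sigma G',$$
where $\sigma^2=1-\lambda^3\tau^2d/(d+\lambda)\to\lambda\tau$.

The vector in parentheses is independent of $Y$ and has covariance $\frac{\lambda d}{d+\lambda}\mathrm I$. So, given $Y$, both $X$ and $X'$ have law $\mathcal N(Y,\mathrm I)$.

Let $\mathsf g(y)>0$ be the smallest median of $g(y+G;y)$. Then
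$$\mathbb P\big(g(X;Y)\le\mathsf g(Y)\,\big|\,z,Y\big)\ge\tfrac12,\qquad\mathbb P\big(g(X';Y)\ge\mathsf g(Y)\big)\ge\tfrac12 .$$
By the second inequality, $\mathbb P(g(X';Y)\ge\mathsf g(Y)\,|\,z,Y)\ge1/4$ with probability at least $1/3$.

Let $q$ be the density of $X'$ given $(z,Y)$. In probability, $|X'-z|^2/d\to1-\tau^2$ and $|X-z|^2/d\to1+\lambda$. Hence, in probability,
$$\frac1d\log\frac{\gamma_1(X'-z)}{q(X')}\to\frac{\tau^2+\log(\lambda\tau)}2,\qquad\frac1d\log\frac{\gamma_1(X-Y)}{\mu_1^z(X)}\to\frac{\log(1+\lambda)}2 .$$
These limits do not involve $g$. By the first one, with probability at least $1/3-o(1)$ over $(z,Y)$,
$$Z_t\ge\frac1d\,\mathbb E\Big[g(X';Y)\frac{\gamma_1(X'-z)}{q(X')}\,\Big|\,z,Y\Big]\ge\mathsf g(Y)\,e^{d(\tau^2+\log(\lambda\tau))/2-o(d)} .$$
Now
$$W_t(X)=\frac{Z_t\,\gamma_1(X-Y)}{g(X;Y)\,\mu_1^z(X)} .$$
So, with probability at least $1/3-o(1)$ over $(z,Y)$, the inequality
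$$W_t(X)\ge e^{d(\tau^2+\log\lambda)/2-o(d)}$$
holds with conditional probability at least $1/2-o(1)$. By (9) with $\Delta=0$, we have $(\tau^2+\log\lambda)/2=\kappa_*$.

Finally, fix a value of $z$ for which the probability over $U$ is at least $1/3-o(1)$. Under $\mu^z$, the observation comes from the component $z+U$ with probability $1-1/d$. This proves the proposition. ∎
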